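\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{On the Limits of Low-Complexity Fair Learning and Scheduling over Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pick-and-compare allows a scheduler, or a fair combinatorial bandit learner, to reach the whole capacity region with a constant number of comparisons per round. It relies on a static network. When channels fade or arms sleep, its known optimal versions store one schedule for every channel state. We determine how much is lost on general conflict graphs when this exponential memory is not available. Let the channels be independent and identically distributed, and let $p$ be the ratio of their mean rate to their peak rate. An algorithm that ignores the channel states attains a fraction $p$ of the capacity region. We prove that no algorithm with polynomial memory and polynomial time per round can guarantee a larger fraction, however long it runs. This holds even if it knows all statistics and the channels stay coherent for polynomially many rounds. Above $p$, both regret and fairness violation grow linearly. The result assumes an average-case form of $\mathrm{NP}\neq\mathrm{coNP}$, which follows from Rudich's super-bit conjecture. We prove the same threshold with no assumption, on bounded-degree graphs with $N$ links, for algorithms that choose among $e^{cN}$ stored or randomly picked schedules, and for distributed algorithms with unlimited memory and $c\log N$ message exchanges per round.
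\end{abstract}

\section{Introduction}
In a Combinatorial Multi-Armed Bandit (CMAB) with fairness constraints, a learner repeatedly pulls a feasible subset of $N$ arms. It seeks the largest total reward while giving each arm a required average reward. The pessimistic-optimistic algorithm \cite{li,liu} does this by solving a maximum-weight problem in every round. In a wireless network the arms are links and the feasible subsets are the independent sets of a conflict graph, so that problem is NP-hard. Wu, Ji and Li \cite{wu} avoid it with the pick-and-compare (PC) method of Tassiulas \cite{tassiulas}, which compares the previous subset with a few random ones. The price is a transient that can be exponentially long in $N$.

PC works because a subset that was good in the last round is still good now. Wireless channels fade, however, and the original fair CMAB model \cite{li} has arms that sleep. In both cases the best subset depends on a fresh state that is observed at the start of the round. The question is how much of the gain from observing this state a low-complexity algorithm can collect, given unlimited time to adapt to its network.

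Earlier work gives achievable fractions. PC stays throughput optimal under fading if it keeps one schedule for each channel state \cite{eryilmaz}, which takes exponential memory. Lotfinezhad, Liang and Sousa \cite{lot} asked how much throughput is lost with less memory. They analyzed a linear-memory policy that is nearly optimal when a channel is much less likely to change than a pick is to be nearly optimal. A fraction given by the mean channel rate is obtained for CSMA in \cite{yun}.

The existing hardness results do not bound these fractions. Shah, Tse and Tsitsiklis \cite{shah} exclude polynomial delay, whereas PC already accepts exponential delay. Hardness results for random subgraphs \cite{reichman} and random weights \cite{ggw} treat the graph as a new input, whereas a scheduler can study its graph indefinitely. Results that allow preprocessing of a fixed graph \cite{fj,foerster} let an adversary choose the rest of the input, whereas channel states are random. To our knowledge, no sharp limit was known for a fixed graph with independent channels. This paper gives one.

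$\bullet$ Let $p$ be the ratio of the mean channel rate to the peak rate. Ignoring the channels attains the fraction $p$ (cf. Proposition~\ref{prop:ach}). We prove that polynomial time and memory cannot guarantee more, under an average-case complexity assumption (cf. Theorem~\ref{thm:main}). This holds for every finite fading distribution and every polynomial coherence time.

$\bullet$ We prove the same threshold unconditionally, on bounded-degree graphs, for PC with exponentially many candidates and for local message passing (cf. Theorem~\ref{thm:local}). Thus tables of exponential size, as in \cite{eryilmaz}, are necessary for any constant improvement over $p$.

$\bullet$ We deduce that asking for any fraction above $p$ forces linear regret and linear fairness violation at every horizon (cf. Corollary~\ref{cor}).

\emph{Note on Notation}: We write $[q]=\{1,\dots,q\}$, and $\dist$ denotes Hamming distance. Circuits are Boolean, and their size includes their inputs. A nondeterministic circuit accepts an input if some certificate makes it output $1$.

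\section{System Model}
The $N$ arms are the vertices of a conflict graph, and $\mc S\subseteq\{0,1\}^N$ is the family of its independent sets. In round $t$, arm $n$ has a channel state $A_n(t)$. These states are independent over arms and rounds. Their common law $F$ has finite support in $[0,1]$ and is normalized so that $p_1\triangleq\Pr\{A_n(t)=1\}>0$. We assume that
\[ p\triangleq\E[A_n(t)]<1 . \]
The learner observes $A(t)$ and chooses $S(t)\in\mc S$. Each pulled arm returns an independent Bernoulli reward $X_n(t)$ with mean $\mu_nA_n(t)$, where $\mu_n\in(0,1]$. Sleeping arms and ON/OFF channels are the case $F=\mathrm{Bernoulli}(p)$. The model of \cite{wu} is the static case $A_n(t)\equiv1$.

Let $R(t)\triangleq\sum_nX_n(t)S_n(t)$, and put
\[ W(S,A)\triangleq\sum_{n}\mu_nA_nS_n,\qquad W^*\triangleq\E\max_{S\in\mc S}W(S,A). \]
A randomized map $A\mapsto S(A)\in\mc S$ has rates $x_n=\mu_n\E[A_nS_n(A)]$. The \emph{capacity region} $\mc C$ is the convex set of all such rate vectors. A requirement $\lambda>0$ is \emph{admissible} with slack $\delta>0$ if some $x\in\mc C$ has $x_n\ge\lambda_n+\delta$ for all $n$. Let
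\[ \OPT(\lambda)\triangleq\max\Big\{\sum_nx_n:\ x\in\mc C,\ x\ge\lambda\Big\}. \]
For a target fraction $\rho\le1$, the regret and fairness violation are
\begin{align*}
\mathrm{Reg}_\rho(T)&\triangleq\rho T\,\OPT(\lambda)-\sum_{t<T}\E[R(t)],\\
\mathrm{Vio}_\rho(T)&\triangleq\sum_n\Big(\rho\lambda_nT-\sum_{t<T}\E[X_n(t)S_n(t)]\Big)^+ .
\end{align*}
We consider two notions of low complexity.

\begin{definition}
An algorithm is \emph{$K$-bounded} if it carries at most $K$ bits between rounds, and computes each decision and memory update by a randomized circuit of size at most $K$. The circuits may depend arbitrarily on the round, the graph, $F$, $\mu$ and $\lambda$.
\end{definition}

Every algorithm with polynomial memory and polynomial time per round is $N^{O(1)}$-bounded. Queue lengths and counters of $O(\log T)$ bits fit in this budget for $T\le2^{N^{O(1)}}$. This range includes the horizons at which the static guarantees of \cite{wu} take effect.

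\begin{definition}
Let $\Lambda\ge1$. A map $f$ from channel vectors to $\mc S$ is \emph{$\Lambda$-stable} if changing one channel changes at most $\Lambda$ coordinates of $f$. An algorithm is \emph{$(M,\Lambda)$-local} if in each round it fixes $M$ such maps before seeing $A(t)$, and then plays one of $f_1(A(t)),\dots,f_M(A(t))$. Its memory and computation are unrestricted.
\end{definition}

PC with $M$ uniform picks and channel-dependent weights is $(M+1,1)$-local, since its maps are constant. Any rule that chooses from a table of $M$ schedules is $(M,1)$-local.

A lower bound for $N^{O(1)}$-bounded algorithms needs a complexity assumption, because they can maximize $W(S,A)$ if $\mathrm{NP}\subseteq\mathrm{P/poly}$. We use the following average-case form of $\mathrm{NP}\ne\mathrm{coNP}$ for circuits.

\begin{assumption}\label{as}
There is a constant $a$ such that, for every $c$ and infinitely many $k$, some $L\subseteq\{0,1\}^k$ has two properties. A nondeterministic circuit of size $k^a$ accepts exactly $L$. Every nondeterministic circuit of size $k^c$ disagrees with the complement of $L$ on more than a $k^{-a}$ fraction of $\{0,1\}^k$.
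\end{assumption}

Rudich's super-bit conjecture \cite{rudich} implies Assumption~\ref{as}; see Appendix~\ref{app:super}.

\section{Algorithm Design}
A learner that never looks at $A(t)$ faces a static CMAB with means $p\mu_n$. It can therefore run any static fair learner, including that of \cite{wu}. The following version does not need to sample independent sets uniformly. Its guarantee is elementary, and we record it as the baseline for the lower bounds.

\begin{algorithm}
\caption{Channel-Oblivious Fair Learning}\label{alg}
Run the static pessimistic-optimistic algorithm with requirement $p\lambda$, at one step per frame. During the first $2^N$ rounds of a frame, examine one subset of arms per round and keep the heaviest feasible one. Play it for the remaining $\lceil2^N/\xi\rceil$ rounds, and feed back the rewards from the first of these. Restart after $K_0$ frames.
\end{algorithm}

\begin{proposition}\label{prop:ach}
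[Achievable Fraction] Let $\lambda$ be admissible with slack $\delta$, and let $\eps\in(0,1)$. For suitable $\xi$ and $K_0$, the long-run expected average reward of Algorithm~\ref{alg} is at least $p\lambda_n-\eps$ for each arm $n$, and at least $p\,\OPT(\lambda)-\eps$ in total. It makes at most one comparison per round. Its memory and time per round are polynomial in $N$ and $\log(1/(\delta\eps))$.
\end{proposition}
\begin{IEEEproof}
Let $S(\cdot)$ have rates $x\in\mc C$, and let $A'$ be an independent simulated channel vector. Playing $S(A')$ gives arm $n$ the rate $p\mu_n\E[S_n(A')]\ge px_n$. So the static instance with requirement $p\lambda$ has slack $p\delta$ and optimal reward at least $p\,\OPT(\lambda)$.

On such an instance, the suitably tuned pessimistic-optimistic algorithm has expected average regret and violation at most $\eps/2$ over $K_0=\mathrm{poly}(N,1/\delta,1/\eps)$ steps. See \cite{liu}, or \cite[Props.~1 and~2]{wu} with $M=|\mc S|$ and a tightness constant of order $\delta\eps/N$. Taking $\xi=\eps/(2N)$ makes the scanning rounds cost at most another $\eps/2$. All counters need only $O(N+\log(K_0/\xi))$ bits.
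\end{IEEEproof}

\section{Performance Analysis}
We now show that the fraction $p$ cannot be improved, first for bounded algorithms and then for local ones.

Once its memory is fixed, a bounded algorithm is a small circuit applied to a random channel vector. Two obstacles prevent a routine hardness reduction. First, the circuit only has to correlate slightly with the channels. It may replace the instance that they encode by a quite different instance that is easy. Second, the constraints that force it to solve an instance must be carried by arms, and those arms fade too. We must deny it a gain on those arms as well.

For the first obstacle we use a search problem in which almost every instance is solvable, but very few are easy. A \emph{verifier} is a circuit $\Phi(y,x)$. We call $x$ a \emph{witness} for $y$ if $\Phi(y,x)=1$, and we call $y$ \emph{solvable} if it has a witness. Below, $q=2^\ell$ with $\ell\ge1$, and we identify $[q]^\kappa$ with $\{0,1\}^{\ell\kappa}$.

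\begin{lemma}\label{lem:rare}
Suppose Assumption~\ref{as} holds, and fix $q$. There is $b$ such that, for every $c$ and infinitely many $\kappa$, some verifier of size $\kappa^b$ on instances $y\in[q]^\kappa$ satisfies the following.
\begin{enumerate}
\item Fewer than $4^{\sqrt\kappa}$ instances are unsolvable.
\item Every circuit of size $\kappa^c$ finds a witness for fewer than $4^{\sqrt\kappa}$ instances.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rare}. The proof uses the density of a language as advice, as in \cite{ff}, and a nondeterministic counting reduction in the manner of \cite{tv,drucker}.
\end{IEEEproof}

A \emph{block} $B$ is a $\kappa\times q$ array of independent channel states. The \emph{score} of $y\in[q]^\kappa$ is
\[ \score(y,B)\triangleq\frac1\kappa\sum_{i=1}^\kappa B_{i,y_i}. \]

\begin{lemma}\label{lem:block}
Suppose Assumption~\ref{as} holds. Fix $\eps>0$ and $q$ with $(1-p_1)^q\le\eps$. There is $b$ such that, for every $c$ and infinitely many $\kappa$, some verifier $\Phi$ of size $\kappa^b$ satisfies the following.
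\begin{enumerate}
\item $\E\max_{y\text{ solvable}}\score(y,B)\ge1-2\eps$.
\item For every circuit of size $\kappa^c$ that maps $B$ to a pair $(y,x)$,
\[ \Pr\{\Phi(y,x)=1,\ \score(y,B)\ge p+\eps\}\le e^{-\eps^2\kappa}. \]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:block}.
\end{IEEEproof}

The next lemma is a standard consequence of probabilistically checkable proofs of proximity. It makes solvability locally testable.

\begin{lemma}\label{lem:pcp}
For each $q$ there are constants $d_0,C_0\ge1$ with the following property. Let $\Phi$ be a verifier with a solvable instance. There is a list $\Psi$ of constraints on $y$ and auxiliary bits $z$, each reading at most $d_0$ bits, and there is a circuit $\mathrm{Dec}$. Both have size polynomial in that of $\Phi$, and:
\begin{enumerate}
\item If $y$ is solvable, then $(y,z)$ satisfies all of $\Psi$ for some $z$.
\item If $(y,z)$ violates a fraction $\phi<1/C_0$ of $\Psi$, then $\mathrm{Dec}(z)=(\hat y,\hat x)$ satisfies $\Phi(\hat y,\hat x)=1$, and $\hat y$ differs from $y$ in at most $C_0\phi\kappa$ symbols.
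\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pcp}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
[Polynomial Time and Memory] Suppose Assumption~\ref{as} holds. Fix $F$, $\eps>0$ and $c$. For infinitely many $N$, there are a conflict graph on $N$ arms and means $\mu_n\in[1/N,1]$ such that every $N^c$-bounded algorithm satisfies
\[ \E[R(t)]\le(p+\eps)W^*\qquad\text{for all }t\ge0. \]
The same holds under slow fading, in which every channel is drawn from $F$ in round $0$ and is independently redrawn in each later round with probability $\nu\ge N^{-c}$.
\end{theorem}
\begin{IEEEproof}
We overcome the second obstacle by arranging blocks in layers of equal weight. Each arm selects one entry of its own block. It also vouches for a few constraints of the blocks in all earlier layers. An unrestricted scheduler can score almost $1$ on every layer. A small circuit that scores noticeably more than $p$ on a layer must violate many constraints there, and it then loses almost all of every later layer. So it gains on at most one layer. The full proof is in Appendix~\ref{app:main}.
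\end{IEEEproof}

\begin{remark}
1) The bound holds in every round, with all statistics known, so a longer transient does not help. 2) For channels that are ON with probability $p$, an unrestricted scheduler collects nearly $1/p$ times the reward of any low-complexity one. 3) The theorem concerns the worst case over conflict graphs. Interference models with an efficient maximum-weight algorithm, such as matchings, are not affected. 4) The result is asymptotic. The graph has size polynomial in $\kappa$, but the exponent is of tower type in $1/\eps$.
\end{remark}

For local algorithms, a simpler graph gives the same threshold with no assumption.

\begin{lemma}\label{lem:local}
Fix $F$ and $\eps\in(0,1/4)$. There are constants $\Delta,Q$ and $c_1>0$ such that, for infinitely many $m$, some conflict graph with $N=Qm$ arms, maximum degree at most $\Delta$ and means $\mu_n\equiv1$ satisfies the following.
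\begin{enumerate}
\item $W^*\ge(1-\eps)m$.
\item $\E[W(f(A),A)]\le(p+4\eps)m$ for every $\Lambda$-stable map $f$ with $\Lambda^2\le c_1N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:local}. The second part adapts the overlap method of Gamarnik and Sudan \cite{gs} and Rahman and Vir\'ag \cite{rv} from random graphs to random channels on a fixed graph.
\end{IEEEproof}

\begin{theorem}\label{thm:local}
[Picks, Tables and Message Passing] Fix $F$ and $\eps>0$. There are $\Delta$ and $c>0$ such that, for infinitely many $N$, some conflict graph on $N$ arms with maximum degree at most $\Delta$ and $\mu_n\equiv1$ has the following property. Every $(M,\Lambda)$-local algorithm with $\Lambda^2\ln(2M)\le cN$ satisfies
\[ \E[R(t)]\le(p+\eps)W^*\qquad\text{for all }t\ge0. \]
\end{theorem}
\begin{IEEEproof}
Use the graph of Lemma~\ref{lem:local}, with $c=\min\{c_1\ln2,\ \eps^2/(2Q^2)\}$. Condition on the maps $f_1,\dots,f_M$, which are independent of $A=A(t)$. Changing one channel changes $Y_i=W(f_i(A),A)$ by at most $\Lambda+1\le2\Lambda$. The bounded differences inequality gives $\E e^{s(Y_i-\E Y_i)}\le e^{s^2N\Lambda^2/2}$ for all $s$. Hence
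\[ \E\max_iY_i\le(p+4\eps)m+\sqrt{2N\Lambda^2\ln M}\le(p+5\eps)m . \]
The ratio to $W^*$ is at most $(p+5\eps)/(1-\eps)$. Rescaling $\eps$ completes the proof.
\end{IEEEproof}

\begin{remark}
1) With $\Lambda=1$, the theorem covers $\frac12e^{cN}$ stored schedules or channel-independent picks, whatever their distribution. 2) Suppose each link knows the entire past of the network and exchanges $r$ rounds of messages with its neighbors before deciding. For a fixed past and fixed random bits, the resulting map is $\Delta^{r+1}$-stable. So the theorem covers $r\le\frac14\log_\Delta N$ for large $N$. It still applies if the best of $e^{\Omega(\sqrt N)}$ such procedures is selected afterwards.
\end{remark}

\begin{corollary}\label{cor}
[Linear Regret and Violation] Let $p<\rho\le1$, and take an instance from either theorem with $\eps=(\rho-p)/4$. There is an admissible $\lambda$ with slack $\Omega(N^{-2})$ such that every algorithm covered by that theorem has, for all $T$,
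\[ \min\{\mathrm{Reg}_\rho(T),\mathrm{Vio}_\rho(T)\}\ge\tfrac12(\rho-p)W^*T . \]
\end{corollary}
\begin{IEEEproof}
Choose $x^*\in\mc C$ with $\sum_nx_n^*=W^*$. Pulling one uniformly random arm gives the rates $x'_n=p\mu_n/N$. Put $\lambda=(1-\eps)x^*+\eps x'/2$. Since $(1-\eps)x^*+\eps x'\in\mc C$, the slack is at least $\eps p/(2N^2)$. Also $\OPT(\lambda)\ge\sum_n\lambda_n\ge(1-\eps)W^*$. Both quantities are therefore at least $(\rho(1-\eps)-p-\eps)W^*T$.
\end{IEEEproof}

Table~\ref{tab} summarizes the guarantees.

\begin{table}[h]
\centering\footnotesize
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|c|l|}\hline
Resources & Fraction & Source\\\hline
One schedule per channel state & $1$ & \cite{eryilmaz}\\
One comparison, channels ignored & $\ge p$ & Prop.~\ref{prop:ach}\\
Polynomial time and memory & $\le p$ & Thm.~\ref{thm:main} (conditional)\\
$\frac12e^{cN}$ stored or picked schedules & $\le p$ & Thm.~\ref{thm:local}\\
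$\frac14\log_\Delta N$ message rounds & $\le p$ & Thm.~\ref{thm:local}\\\hline
\end{tabular}
\caption{Guaranteed fraction of the capacity region under fading}\label{tab}
\end{table}

\section{Conclusion}
In a static network, PC trades a long transient for low complexity and loses no capacity. Under independent fading on general conflict graphs, this trade is unavailable. The best fraction that low complexity can guarantee is the ratio of mean to peak channel rate, and ignoring the channels already attains it. This is unconditional for PC, schedule tables and local message passing, and it follows from Assumption~\ref{as} for all polynomial algorithms. We do not know whether Theorem~\ref{thm:main} holds on bounded-degree graphs, or whether it follows from ordinary one-way functions.

\appendices
\section{Proof of Lemma \ref{lem:rare}}\label{app:rare}
We use two known facts.

\emph{Extractors} \cite{guv}. For $h\ge2k$ and $\eta>0$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^h\times[D]\to\{0,1\}^k$ with $D=\mathrm{poly}(h/\eta)$ and the following property. If $|Y|\ge4^k$ and $(y,e)$ is uniform on $Y\times[D]$, then $\mathrm{Ext}(y,e)$ is within total variation distance $\eta$ of uniform.

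\emph{Set lower bounds} (\cite{gsip}, with the verifier's coins fixed after amplification). Let $G(u,w)$ be a circuit and let $Z>0$. Some nondeterministic circuit of size polynomial in that of $G$ accepts every $u$ with $|\{w:G(u,w)=1\}|\ge Z$, and rejects every $u$ for which this count is at most $Z/2$.

Take $L\subseteq\{0,1\}^k$ from Assumption~\ref{as}, with a hardness exponent to be chosen last. Let $\theta=|L|/2^k$, $\eta=k^{-a}/10$, $\kappa=k^2$ and $h=\ell\kappa$. A witness for $y$ is a list $(x_e)_{e\in[D]}$ such that $x_e$ certifies $\mathrm{Ext}(y,e)\in L$ for at least $(\theta-\eta)D$ values of $e$. The verifier has size $\kappa^b$, where $b$ depends only on $a$ and $q$.

1) If $y$ is unsolvable, then $\Pr_e\{\mathrm{Ext}(y,e)\in L\}<\theta-\eta$. A set of $4^k$ such instances would contradict the extractor property.

2) Suppose a circuit of size $\kappa^c$ finds witnesses exactly on a set $Y$ with $|Y|\ge4^k$. Call $(y,e)\in Y\times[D]$ \emph{unanswered} if the entry $x_e$ that it outputs on $y$ is not a valid certificate. Whether a pair lies in $Y\times[D]$ and is unanswered can be decided by a circuit of size polynomial in $\kappa^{b+c}$.

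Let $P(u)$ be the fraction of pairs in $Y\times[D]$ with $\mathrm{Ext}(y,e)=u$. Let $P^-(u)$ be the fraction that have this value and are unanswered.

If $u\notin L$, then $P^-(u)=P(u)$. Since $P$ is $\eta$-close to uniform, at most $2\eta2^k$ strings $u\notin L$ have $P^-(u)<2^{-k-1}$. Answered pairs make up a fraction at least $\theta-\eta$, and they all map into $L$. Therefore
\[ \sum_{u\in L}P^-(u)\le(\theta+\eta)-(\theta-\eta)=2\eta . \]
So at most $8\eta2^k$ strings $u\in L$ have $P^-(u)>2^{-k-2}$.

Apply the set lower bound to the unanswered pairs that map to $u$, with $Z=|Y|D2^{-k-1}$. The resulting nondeterministic circuit disagrees with the complement of $L$ on a fraction at most $10\eta=k^{-a}$. Its size is $k^{c'}$, where $c'$ depends only on $a$, $q$ and $c$. Choosing $L$ with hardness exponent $c'$ gives a contradiction.

\section{Proof of Lemma \ref{lem:block}}\label{app:block}
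Assume $c\ge1$, and take the verifier of Lemma~\ref{lem:rare} for the exponent $c+1$, with $\kappa$ large.

1) In each row $i$, choose $y_i$ uniformly among the positions of the largest entry. Then $\E[\score(y,B)]\ge1-(1-p_1)^q\ge1-\eps$. By symmetry $y$ is uniform on $[q]^\kappa$. So it is unsolvable with probability at most $4^{\sqrt\kappa}q^{-\kappa}\le\eps$.

2) Define the tilted law $F'(\alpha)=F(\alpha)e^{4\eps\alpha}/\E[e^{4\eps A_1}]$. Hoeffding's lemma gives $\E[e^{4\eps A_1}]\le e^{4\eps p+2\eps^2}$. Let $B'$ be an independent array whose entries are independent with law $F'$. For $y\in[q]^\kappa$, form $B^y$ from $B$ by replacing the entries at the positions $(i,y_i)$ with those of $B'$.

Fix the circuit $C$. Let $\mc E_y$ be the set of blocks on which $C$ outputs $y$ with a valid witness and $y$ has score at least $p+\eps$. On $\mc E_y$, the likelihood ratio of $B^y$ to $B$ is at least
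\[ \exp\big(4\eps(p+\eps)\kappa-(4\eps p+2\eps^2)\kappa\big)=e^{2\eps^2\kappa}. \]
Summing over $y$ gives
\[ e^{2\eps^2\kappa}\sum_y\Pr\{B\in\mc E_y\}\le\E\big|\{y:B^y\in\mc E_y\}\big| . \]
For fixed $B$ and $B'$, the map $y\mapsto C(B^y)$ is a circuit of size $\kappa^c+O(\kappa)\le\kappa^{c+1}$. It finds a witness for $y$ whenever $B^y\in\mc E_y$. By Lemma~\ref{lem:rare}, the right side is less than $4^{\sqrt\kappa}\le e^{\eps^2\kappa}$. The sum on the left is the probability to be bounded.

\section{Proof of Lemma \ref{lem:pcp}}\label{app:pcp}
The assignment tester theorem \cite{dinur,bghsv} gives absolute constants $d_0$ and $\gamma>0$ with the following property. Every satisfiable circuit $G(u)$ has a polynomial-size list of constraints on $u$ and auxiliary bits, each reading at most $d_0$ bits. Every accepted $u$ extends to an assignment that satisfies all of them. If an assignment violates a fraction $\phi$ of them, its $u$ is within relative distance $\phi/\gamma$ of an accepted input.

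Let $\mathrm{Enc}$ be a binary code with polynomial-time encoding and polynomial-time correction of a constant fraction $\gamma'$ of errors \cite{spielman}. Let $h=\ell\kappa$, and let $h'$ be the length of $\mathrm{Enc}(y,x)$. Let $G$ accept exactly the strings that consist of $h'$ copies of $y$ followed by $h$ copies of $\mathrm{Enc}(y,x)$, with $\Phi(y,x)=1$. It has polynomial size, because it can decode, re-encode and compare.

Apply the theorem to $G$. Then identify the variables of the $h'$ copies with one string $y$, and those of the $h$ copies with one string $w$. This gives $\Psi$, where $z$ consists of $w$ and the auxiliary bits. Part 1 is immediate.

If a fraction $\phi$ is violated, some valid pair $(\hat y,\hat x)$ satisfies, in bitwise distance,
\[ \frac{\dist(y,\hat y)}{h}+\frac{\dist(w,\mathrm{Enc}(\hat y,\hat x))}{h'}\le\frac{2\phi}{\gamma}. \]
Let $\mathrm{Dec}$ decode $w$, and put $C_0=\max\{1,\,2\ell/\gamma,\,2/(\gamma\gamma')\}$. If $\phi<1/C_0$, decoding returns $(\hat y,\hat x)$. At most $2\phi h/\gamma\le C_0\phi\kappa$ symbols of $y$ and $\hat y$ differ.

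\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $\eps<1/4$. We prove the ratio $(p+4\eps)/(1-2\eps)$, plus $\eps$ under slow fading. This suffices because $\eps$ is arbitrary. Choose $q$ with $(1-p_1)^q\le\eps$. Take $\Phi$ from Lemma~\ref{lem:block}, with a hardness exponent $c'$ to be fixed below, and take $\Psi$ and $\mathrm{Dec}$ from Lemma~\ref{lem:pcp}.

\emph{Step 1: the graph.} Put $J=\lceil1/\eps\rceil$ and $b_1=1$. For $j=2,\dots,J$, put
\[ r_j=\big\lceil C_0b_{j-1}\eps^{-1}\ln(1/\eps)\big\rceil,\qquad b_j=2^{d_0(j-1)r_j}. \]
These constants do not depend on $\kappa$ or $c'$, and $b_1\le\dots\le b_J$.

We define sets $\mc G_1,\dots,\mc G_J$ of \emph{gadgets} in order. Each gadget $g$ has its own variables $(y^g,z^g)$ and its own copy $\Psi^g$ of $\Psi$ on them.
\begin{itemize}
\item A \emph{probe} of layer $i$ is a gadget $g\in\mc G_i$ together with a constraint of $\Psi^g$.
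\item A \emph{test} of layer $j$ is an ordered list of $r_j$ probes from each layer $i<j$, with repetition allowed. Let $\mc T_j$ be the set of all such tests. Layer $1$ has one empty test.
\item A \emph{view} of a test is an assignment to the bits read by its constraints that satisfies all of them.
\item $\mc G_j$ has one new gadget $(\tau,\sigma)$ for each $\tau\in\mc T_j$ and each view $\sigma$ of $\tau$.
\end{itemize}
Since $\Psi$ is satisfiable, each test of layer $j$ has between $1$ and $b_j$ views. Thus $|\mc T_j|\le|\mc G_j|\le b_j|\mc T_j|$.

A gadget $g=(\tau,\sigma)\in\mc G_j$ has $\kappa q$ arms $(g,i,\alpha)$, where $i\in[\kappa]$ and $\alpha\in[q]$. Each has mean $1/(\kappa|\mc T_j|)$, and their channels form a block $B^g$. The \emph{label} of $(g,i,\alpha)$ is the partial assignment consisting of $\sigma$ and $y^g_i=\alpha$. As in \cite{fglss}, two arms conflict if their labels give different values to some bit.

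All means lie in $[1/N,1]$. By induction on the layers, $\kappa\le N\le\kappa^{b'}$, where $b'$ does not depend on $c'$.

An independent set uses at most one gadget of each test, because different views of a test conflict. It uses at most one arm in each row of that gadget. So each layer contributes at most $1$ to $W(S,A)$.

\emph{Step 2: the optimum.} For every gadget $g$, choose a solvable $y^g$ of maximum score in $B^g$, and choose $z^g$ so that $\Psi^g$ is satisfied. Make both choices functions of $B^g$ alone. The arms whose labels agree with this global assignment form an independent set.

For each test $\tau$, the assignment induces one view $\sigma$. The set contains the $\kappa$ arms $(g,i,y^g_i)$ of $g=(\tau,\sigma)$. This view depends only on blocks of earlier layers, so it is independent of the blocks in the layer of $\tau$. By Lemma~\ref{lem:block}, each layer contributes at least $1-2\eps$ in expectation. Hence
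\begin{equation}\label{eq:opt}
W^*\ge(1-2\eps)J .
\end{equation}

\emph{Step 3: small circuits.} Fix a constant $c''$. Let a circuit of size $N^{c''}$ map $A$ to an independent set $S$. The labels of $S$ are consistent. Complete them with zeros to an assignment of all variables. Let $\phi_g$ be the fraction of $\Psi^g$ that is violated, and let $\bar\phi_i$ be the average of $\phi_g$ over $\mc G_i$. Write $(\hat y^g,\hat x^g)=\mathrm{Dec}(z^g)$.

With all other blocks fixed, $B^g\mapsto(\hat y^g,\hat x^g)$ is a circuit of size polynomial in $\kappa$. Its exponent does not depend on $c'$, so we now fix $c'$ larger than it. Apply Lemma~\ref{lem:block} and a union bound. For large $\kappa$, with probability at least $1-Ne^{-\eps^2\kappa}\ge1-\eps$, no gadget has both $\Phi(\hat y^g,\hat x^g)=1$ and $\score(\hat y^g,B^g)\ge p+\eps$.

On this event, every gadget satisfies
\begin{equation}\label{eq:gadget}
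\score(y^g,B^g)\le p+\eps+C_0\phi_g .
\end{equation}
This is trivial if $C_0\phi_g\ge1$. Otherwise Lemma~\ref{lem:pcp} shows that the decoded pair is valid and that the scores of $y^g$ and $\hat y^g$ differ by at most $C_0\phi_g$.

Let $W_i$ be the contribution of layer $i$ to $W(S,A)$. At most $|\mc T_i|$ of its gadgets are used, and a used gadget contributes at most $\score(y^g,B^g)/|\mc T_i|$. By \eqref{eq:gadget},
\begin{equation}\label{eq:own}
W_i\le p+\eps+C_0b_i\bar\phi_i .
\end{equation}
Now let $j>i$. A test of layer $j$ has a used gadget only if the assignment satisfies all of its probes. In a uniformly random test, the $r_j$ probes of layer $i$ are independent and uniform. Therefore
\begin{equation}\label{eq:later}
W_j\le(1-\bar\phi_i)^{r_j}.
\end{equation}
If $W_i>p+2\eps$, then \eqref{eq:own} gives $\bar\phi_i>\eps/(C_0b_i)$. By \eqref{eq:later} and the choice of $r_j$, we then have $W_j\le\eps$ for every $j>i$. So at most one layer exceeds $p+2\eps$, and
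\[ W(S,A)\le1+(p+2\eps)J\le(p+3\eps)J . \]
Outside the event we use $W(S,A)\le J$. With \eqref{eq:opt}, this gives
\begin{equation}\label{eq:circuit}
\E[W(S,A)]\le(p+4\eps)J\le\frac{p+4\eps}{1-2\eps}\,W^* .
\end{equation}

\emph{Step 4: algorithms.} Condition on the memory at the start of round $t$ and on the random bits used in that round. They are independent of $A(t)$, and $S(t)$ is then a circuit of size $N^c$ applied to $A(t)$. Since $\E[R(t)]=\E[W(S(t),A(t))]$, inequality \eqref{eq:circuit} proves the first claim.

For slow fading, let $w=\lceil\nu^{-1}\ln(N/\eps)\rceil$, and consider the rounds from $\max\{0,t-w+1\}$ to $t$. With probability at least $1-\eps$, every channel is drawn at least once in this window. On that event, condition on the following:
\begin{itemize}
\item all drawing times, and the memory at the start of the window;
\item all drawn values except the latest one of each channel;
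\item the algorithm's random bits, and independent uniform variables $U_n(s)$ that generate the rewards through $X_n(s)=\mathbf 1\{U_n(s)\le\mu_nA_n(s)\}$.
\end{itemize}
The entries of $A(t)$ remain independent with law $F$. Simulating the window computes $S(t)$ from $A(t)$ by a circuit of size $N^{c''}$, with $c''$ depending only on $c$. So \eqref{eq:circuit} applies. The exceptional event depends only on the drawing times and is independent of $A(t)$. It contributes at most $\eps W^*$.

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
\emph{The graph.} Choose the following constants in order.
\begin{itemize}
\item $q$ is an integer with $q\ge2/p_1$.
\item $\beta>0$ is so small that a Hamming ball of radius $4\beta m$ in $[q]^m$ has at most $e^{\eps^2m}$ points.
\item $k=\lceil\eps^{-2}\ln q\rceil$ and $\eta=\min\{\eps/k,\ \eps^2/\ln(1/p_1)\}$.
\end{itemize}
For some constant $d$ and infinitely many $m$, there is a $d$-regular graph on $[m]$ whose nontrivial eigenvalues are less than $d\sqrt{\beta\eta}$ in absolute value \cite{hlw}. Take $m$ large, and let $\Gamma(v)$ be the neighborhood of $v$. By the expander mixing lemma, fewer than $\eta m$ vertices have no neighbor in a given set of size at least $\beta m$. Hence, for $z,z'\in[q]^m$,
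\begin{equation}\label{eq:expand}
\dist(z,z')\ge\beta m\ \Rightarrow\ |\{v:z_{\Gamma(v)}=z'_{\Gamma(v)}\}|<\eta m .
\end{equation}

The arms are the pairs $(v,\sigma)$ with $\sigma\in[q]^{\Gamma(v)}$. Two arms conflict if they disagree on a common coordinate. Thus $Q=q^d$, and the degree is at most $\Delta=d^2q^d$. Put
\[ V(z,A)\triangleq\sum_{v\in[m]}A_{(v,\,z_{\Gamma(v)})}. \]
A set of arms is independent exactly when all its arms agree with one string $z$. So $W^*=\E\max_zV(z,A)$.

\emph{Part 1.} Greedy packing gives a set $\mc Z\subseteq[q]^m$ with pairwise distances at least $\beta m$ and $|\mc Z|\ge q^me^{-\eps^2m}\ge p_1^{-m}$. Let $Y$ count the strings $z\in\mc Z$ with $V(z,A)=m$. Then $\E Y=|\mc Z|p_1^m\ge1$, and \eqref{eq:expand} gives
\[ \E[Y^2]\le\E Y+(\E Y)^2p_1^{-\eta m}\le2(\E Y)^2e^{\eps^2m}. \]
Hence $\Pr\{Y>0\}\ge\frac12e^{-\eps^2m}$. Changing all the channels that belong to one $v$ changes $\max_zV(z,A)$ by at most $1$. The bounded differences inequality gives $\Pr\{Y>0\}\le e^{-2(m-W^*)^2/m}$. Comparing the two bounds yields $W^*\ge(1-\eps)m$ for large $m$.

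\emph{Part 2.} Suppose $f$ is $\Lambda$-stable and $\E[W(f(A),A)]>(p+4\eps)m$. Let $z(A)$ be the string prescribed by the arms of $f(A)$, with unspecified coordinates set to $1$. Then $V(z(A),A)\ge W(f(A),A)$. Changing one channel changes at most $d\Lambda$ coordinates of $z(A)$, and changes $W(f(A),A)$ by at most $2\Lambda$. Since $N\Lambda^2\le c_1Q^2m^2$, bounded differences gives, for small enough $c_1$,
\begin{equation}\label{eq:conc}
\Pr\{V(z(A),A)<(p+3\eps)m\}\le\frac1{10k^2}.
\end{equation}

For $s=0,\dots,N$, form channel vectors $A^1,\dots,A^k$ whose first $s$ coordinates are drawn independently in each copy and whose remaining coordinates are shared. Each copy has the law of $A$. Let
\[ D(s)=\E\,\dist\big(z(A^1),z(A^2)\big). \]
Then $D(0)=0$ and $|D(s+1)-D(s)|\le2d\Lambda\le\beta m$.

\emph{Case 1: $D(N)<2\beta m$.} Some fixed $z_0$ has $\E\,\dist(z(A),z_0)<2\beta m$. By Markov's inequality and \eqref{eq:conc}, with probability at least $2/5$ some $z$ within distance $4\beta m$ of $z_0$ has $V(z,A)\ge(p+3\eps)m$. Hoeffding's inequality and a union bound make this probability at most $e^{\eps^2m}e^{-18\eps^2m}$. This is a contradiction.

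\emph{Case 2: $D(N)\ge2\beta m$.} Choose $s$ with $D(s)\in[2\beta m,3\beta m]$. Each pairwise distance depends on at most $2N$ independent variables, and each variable changes it by at most $2d\Lambda$. For small enough $c_1$, it therefore lies in $[\beta m,4\beta m]$ except with probability $1/(10k^2)$. Together with \eqref{eq:conc}, this shows that with probability at least $1/2$ there are strings $z^1,\dots,z^k$ with
\begin{align}
&\beta m\le\dist(z^i,z^j)\le4\beta m\quad\text{for all }i\ne j,\label{eq:tuple}\\
&\sum_{j=1}^kV(z^j,A^j)\ge(p+3\eps)km .\label{eq:high}
\end{align}

At most $q^me^{\eps^2km}\le e^{2\eps^2km}$ tuples satisfy \eqref{eq:tuple}. Fix one of them. The sum in \eqref{eq:high} has one term for each pair $(j,v)$. Delete that term if $z^j_{\Gamma(v)}=z^i_{\Gamma(v)}$ for some $i<j$. By \eqref{eq:expand}, at most $k^2\eta m\le\eps km$ terms are deleted.

The remaining terms belong to distinct arms, so they are independent with law $F$. There are at most $km$ of them, and \eqref{eq:high} forces their sum to be at least $(p+2\eps)km$. By Hoeffding's inequality, this has probability at most $e^{-8\eps^2km}$. So a tuple satisfying both \eqref{eq:tuple} and \eqref{eq:high} exists with probability at most $e^{-6\eps^2km}$. This is again a contradiction.

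\section{Super-Bits Imply Assumption \ref{as}}\label{app:super}
Super-bits can be stretched to any polynomial length \cite{rudich,tz}. Rudich's conjecture therefore gives polynomial-size maps $G:\{0,1\}^m\to\{0,1\}^{3m}$ such that every polynomial-size nondeterministic circuit family $D$ satisfies, for large $m$ and uniform $y$ and $s$,
\begin{equation}\label{eq:super}
\Pr\{D(y)=1\}-\Pr\{D(G(s))=1\}<1/4 .
\end{equation}
We use the hashing argument of Impagliazzo and Levin \cite{il}. Let $e=\lceil2\log_2m\rceil$. For $i=0,\dots,m$, consider triples $(h,h',w)$ in which $h:\mathbb F_2^{3m}\to\mathbb F_2^{m-i+e}$ and $h':\mathbb F_2^m\to\mathbb F_2^i$ are affine maps and $w\in\mathbb F_2^{m-i+e}$. Let $L_i$ contain the triple if some $s$ has $h'(s)=0$ and $h(G(s))=w$. Then $L_i$ has a polynomial-size nondeterministic circuit, and its density is at most $2^{-e}\le m^{-2}$.

Suppose Assumption~\ref{as} fails. For all large $m$, there are then polynomial-size nondeterministic circuits $D_i$ that agree with the complement of $L_i$ except on a fraction $m^{-4}$. Draw the maps $h_i,h_i'$ uniformly. Accept $y$ if $D_i$ accepts $(h_i,h_i',h_i(y))$ for every $i$.

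If $y$ is uniform, each triple is exponentially close to uniform, because $h_i$ is surjective except with exponentially small probability. So $y$ is accepted with probability $1-O(1/m)$.

Now let $y=G(s)$. Let $Y_i$ be the set of strings with at least $2^i$ and fewer than $2^{i+1}$ preimages, so that $|Y_i|\le2^{m-i}$. Given $y\in Y_i$, pairwise independence and the second moment method show that some preimage is a zero of $h_i'$ with probability at least $1/2$. In that case the $i$th triple lies in $L_i$.

Except with probability $2^{-e}$, no other member of $Y_i$ has the same value under $h_i$ as $y$. Restricted to the event that $y\in Y_i$ and there is no such collision, the triple has density at most $2^{i+1-m}2^{m-i+e}\le4m^2$ with respect to the uniform law. So the probability that this event occurs and $D_i$ errs is at most $4m^{-2}$. Summing over $i$ shows that $G(s)$ is accepted with probability at most $1/2+O(1/m)$.

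Fixing the hash maps by averaging gives a nondeterministic circuit that contradicts \eqref{eq:super}.

\end{document}
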